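\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}[1]{\mathrm{KL}(#1\,\|\,f)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\parhead}[1]{\medskip\noindent\textit{#1}\ }

\title{\textbf{The Bayesian Learning Rate of Stochastic Gradient Descent\\ from a Scaling Symmetry}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mandt, Hoffman, and Blei found the constant learning rate at which stochastic gradient descent, in its continuous-time model, best approximates a Bayesian posterior in Kullback--Leibler divergence. We give a simpler proof. (1) Changing the learning rate only dilates the stationary distribution. Their theorem follows from this symmetry and one scalar identity, without the stationary covariance, its Lyapunov equation, or the formula for the divergence between Gaussians. (2) Their theorems on optimal preconditioning and on Fisher scoring follow by asking when the posterior is stationary. This avoids an invalid step in the original proofs. (3) The scaling argument needs only that the loss be homogeneous, and it returns the same learning rate for every degree of homogeneity.
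\end{abstract}

\noindent\textbf{Keywords:} stochastic gradient descent, approximate inference, Brownian scaling, equipartition

\section{Introduction}

If the learning rate of stochastic gradient descent (SGD) is held fixed, gradient noise keeps the iterates spread around a minimum of the loss. \citet{mandt2016,mandt2017} proposed to use that spread as an approximation to a Bayesian posterior. They modeled SGD by an Ornstein--Uhlenbeck (OU) process and minimized the Kullback--Leibler (KL) divergence from its stationary distribution to the posterior. Their main theorem gives the best learning rate, and a companion theorem gives the best preconditioning matrix:
\begin{equation}
\label{eq:answers}
\epsilon^*=\frac{2SD}{N\Tr C},\qquad H^*=\frac{2S}{N}\,C^{-1}.
\end{equation}
Here $N$ is the number of observations, $S$ the minibatch size, $D$ the dimension, and $C$ the covariance of the gradient noise.

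Neither answer involves the Hessian of the loss. Yet the original proofs are organized around the stationary covariance, which depends on the Hessian through a matrix equation and has to be eliminated again. This suggests two questions:
\begin{itemize}
\item Can we find the optimal learning rate without introducing this covariance?
\item Which property of the loss is responsible for the answer?
\end{itemize}
A symmetry answers both. Multiplying the learning rate by $r$ dilates the stationary distribution by $\sqrt r$. The dilation multiplies the mean loss by $r$ and adds $\frac D2\log r$ to the entropy, whatever the shape of the distribution. So we need to know just one number, the mean loss, and we get it from the fact that $\E|\theta|^2$ does not change in the stationary state.

Our contributions are as follows.
\begin{enumerate}
\item We prove the learning-rate theorem \citep[Theorem 1]{mandt2017} by this argument, under the original assumptions. The proof gives uniqueness and the exact cost of any other rate. It also covers their theorem on square-root preconditioning.
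\item We prove the preconditioning theorem \citep[Theorem 2]{mandt2017} without evaluating any divergence, by turning a check that those authors make afterwards into the whole proof. Their Fisher scoring theorem is a special case. A different proof is needed here, because the original one treats as constant a determinant that depends on the preconditioner.
\item We show that the scaling argument applies to homogeneous losses, whose stationary distributions need not be Gaussian.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the two main proofs, and Section~\ref{sec:sgfs} treats Fisher scoring. The appendices, on homogeneous losses and diagonal preconditioners, are not used in these proofs.

\section{Related Work}
\label{sec:related}

We draw on work about SGD as a sampler and on identities from statistical mechanics.

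\parhead{SGD as approximate inference.}
The closest work is the original proof \citep{mandt2016,mandt2017}. It derives a Lyapunov equation for the stationary covariance $\Sigma$ and writes the KL divergence between two Gaussians in terms of a trace and a determinant. It then uses the equation twice, to see that $\Sigma$ is proportional to the learning rate and to evaluate the trace. These two observations are the matrix forms of the two facts we use, and the final function of one variable is the same. Our simplification is to read both facts directly from the dynamics, so that the matrix formulas need not be derived.

The later treatments that we know also go through a Lyapunov equation. \citet{liu2021} optimize the learning rate in discrete time, and \citet{sui2025} do so for infinite-dimensional inverse problems. \citet{negrea2022} justify the OU model as a large-sample limit and tune its stationary covariance.

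\parhead{Stationarity and scaling.}
Both of our tools are known. The identity obtained from the constancy of $\E|\theta|^2$ is a virial identity. It is the continuous-time form of the first fluctuation--dissipation relation of \citet{yaida2019}, who also notes that it determines the mean of a quadratic loss. \citet{wenzel2020} use the related configurational temperature to check samplers. The symmetry is ordinary Brownian scaling. For rescaled stationary distributions of SGD, including at non-quadratic minima, see \citet{chen2022} and \citet{zhang2026}.

\parhead{Stochastic gradient MCMC.}
Choosing a preconditioner so that the posterior is stationary is the idea behind stochastic gradient Fisher scoring \citep{ahn2012}; see \citet{ma2015} for the general principle. In the second corollary to their Theorem 2, \citet{mandt2017} verify that $H^*$ has this property. Our proof of that theorem is their verification, read as an equivalence.

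\section{The Continuous-Time Model}
\label{sec:model}

\subsection{Problem Setup}

Let $\theta\in\R^D$, and let $N\cL(\theta)$ be the negative log joint probability of the parameters and $N$ observations. The posterior density is $f=e^{-N\cL}/Z$. Constant SGD is the iteration $\theta\leftarrow\theta-H\hat g_S(\theta)$, where $\hat g_S$ is an unbiased estimate of $\nabla\cL$ from a minibatch of size $S$. The preconditioner $H$ is symmetric positive definite, and plain SGD has $H=\epsilon I$. We measure the quality of a density $q$ by
\begin{equation}
\label{eq:KL}
\KL{q}=\E_q\log\frac qf=N\,\E_q\cL-h(q)+\log Z,
\end{equation}
where $h(q)=-\E_q\log q$ is the entropy.

\subsection{Assumptions and the Stationary Distribution}

We adopt the four assumptions of \citet{mandt2017}, together with their standing convention that the noise has full rank.

\begin{assumption}
The error $\hat g_S-\nabla\cL$ is centered Gaussian with covariance $C/S$.
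\end{assumption}
\begin{assumption}
The matrix $C=BB^\top$ is positive definite and does not depend on $\theta$.
\end{assumption}
\begin{assumption}
The iteration is replaced by the diffusion with the same drift and noise covariance per unit time.
\end{assumption}
\begin{assumption}
The loss is $\cL(\theta)=\frac12\theta^\top A\theta$, with $A$ symmetric positive definite.
\end{assumption}

Together they say that the object of study, here as in the original theorems, is the OU process
\begin{equation}
\label{eq:OU}
d\theta=-HA\theta\,dt+S^{-1/2}HB\,dW,
\end{equation}
where $W$ is a standard Brownian motion. The matrix $B$ need not be square. The following textbook fact \citep{gardiner1985} ensures that the optimization problem is well posed. We include its proof for completeness.

\begin{lemma}
\label{lem:exist}
Eq.~\ref{eq:OU} has exactly one stationary distribution $q_H$. Its second moment and entropy are finite.
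\end{lemma}
\begin{proof}
The matrix $HA$ is similar to the positive definite matrix $H^{1/2}AH^{1/2}$, so $e^{-tHA}$ decays exponentially. With $W$ extended to negative times, $\bar\theta(t)=S^{-1/2}\int_{-\infty}^te^{-(t-s)HA}HB\,dW(s)$ is therefore a stationary solution. Any other solution differs from it by $e^{-tHA}(\theta(0)-\bar\theta(0))\to0$, which gives uniqueness. Finiteness holds because $\bar\theta(0)$ is Gaussian, and it is nondegenerate since $HB$ has rank $D$.
\end{proof}

\section{Tuning SGD for Approximate Inference}
\label{sec:main}

We first tune a scalar learning rate and then a full matrix. The two proofs are independent.

\subsection{Constant SGD}

Write $q_\epsilon$ for the stationary distribution when $H=\epsilon I$.

\begin{theorem}[Optimal learning rate]
\label{thm:rate}
Under Assumptions 1--4, the unique minimizer of $\KL{q_\epsilon}$ over $\epsilon>0$ is
\[
\epsilon^*=\frac{2SD}{N\Tr(BB^\top)}.
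\]
More precisely, for every $r>0$,
\begin{equation}
\label{eq:gap}
\KL{q_{r\epsilon^*}}-\KL{q_{\epsilon^*}}=\frac D2\,(r-1-\log r).
\end{equation}
\end{theorem}

\begin{proof}
Let $\theta(t)$ be the stationary solution at rate $\epsilon^*$. By It\^o's formula,
\begin{equation}
\label{eq:virial}
0=\frac{d}{dt}\E|\theta|^2=-4\epsilon^*\,\E\cL(\theta)+\frac{(\epsilon^*)^2}{S}\Tr C,
\qquad\text{so}\qquad N\,\E\cL(\theta)=\frac D2.
\end{equation}
(The stochastic integral has mean zero because $\E|\theta|^2$ is finite.)

The stationary process $\sqrt r\,\theta(rt)$ solves Eq.~\ref{eq:OU} at rate $r\epsilon^*$, driven by the Brownian motion $W(rt)/\sqrt r$. Hence $q_{r\epsilon^*}$ is $q_{\epsilon^*}$ dilated by $\sqrt r$.

This dilation multiplies $\cL$ by $r$ and volumes by $r^{D/2}$. In Eq.~\ref{eq:KL}, it therefore adds $\frac D2(r-1)$ to $N\E\cL$ and $\frac D2\log r$ to the entropy. This gives Eq.~\ref{eq:gap}, whose right side is positive unless $r=1$.
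\end{proof}

The posterior itself satisfies $N\E_f\cL=D/2$. Thus $\epsilon^*$ is the rate at which SGD and the posterior have the same mean loss. Nothing more is gained by also varying the minibatch size: the time change $\theta(ct)$ turns $(H,S)$ into $(cH,cS)$, so the stationary distribution depends on these two only through $H/S$.

The same proof tunes the overall scale of any preconditioner.

\begin{corollary}[Preconditioner of fixed shape]
Let $M$ be symmetric positive definite. Among the preconditioners $H=\epsilon M$, the unique minimizer of $\KL{q_H}$ has $\epsilon=2SD/(N\Tr(CM))$.
\end{corollary}
\begin{proof}
In Eq.~\ref{eq:virial}, use $\theta^\top M^{-1}\theta$ in place of $|\theta|^2$. This replaces $\Tr C$ by $\Tr(CM)$ and changes nothing else.
\end{proof}

The choice $M=\diag(C)^{-1/2}$ gives the theorem on square-root preconditioning in \citet[Appendix F]{mandt2017}.

\subsection{Preconditioned Constant SGD}

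With a full matrix the divergence can be made zero, so we do not have to compute it.

\begin{theorem}[Optimal preconditioner]
\label{thm:precond}
Under Assumptions 1--4, we have $q_H=f$ if and only if $H$ equals
\[
H^*=\frac{2S}{N}(BB^\top)^{-1}.
\]
In particular, $H^*$ is the unique minimizer of $\KL{q_H}$ over symmetric positive definite $H$.
\end{theorem}

\begin{proof}
Start Eq.~\ref{eq:OU} from $f=\mathcal N(0,(NA)^{-1})$. By linearity, $\theta(t)$ is a centered Gaussian at all times. By It\^o's formula, its covariance obeys the linear differential equation
\begin{equation}
\label{eq:ode}
\dot\Sigma=\tfrac1SHCH-HA\Sigma-\Sigma AH.
\end{equation}
So $f$ is stationary exactly when the right side vanishes at $\Sigma=(NA)^{-1}$. This says $\frac1SHCH=\frac2NH$, that is, $H=H^*$. Finally, $\KL{q}\geq0$ with equality only for $q=f$.
\end{proof}

\parhead{Remark on the original proof.}
\citet{mandt2017} reach $H^*$ by differentiating the divergence in the entries of $H$, after arguing that $\Sigma H^{-1}$ does not depend on $H$. In general it does, and so does its determinant. Their theorem is true, as we have just seen. Their corollary on the best \emph{diagonal} preconditioner rests on the same step and is false as stated. Appendix~\ref{app:diag} gives a counterexample and a corrected version.

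\section{Application to Fisher Scoring}
\label{sec:sgfs}

Stochastic gradient Fisher scoring \citep{ahn2012} injects additional noise through a matrix $E$. Under Assumptions 1--4 it becomes
\begin{equation}
\label{eq:sgfs}
d\theta=-\epsilon HA\theta\,dt+\epsilon S^{-1/2}HB\,dW+\sqrt\epsilon\,HE\,dV,
\end{equation}
where $V$ is a Brownian motion independent of $W$. \citet{mandt2017} state the following result for $S=1$.

\begin{theorem}[Fisher scoring]
Fix $\epsilon>0$ and $E$. The KL divergence from the stationary distribution of Eq.~\ref{eq:sgfs} to the posterior is minimized over symmetric positive definite $H$ only at
\[
H=\frac2N\Big(\frac\epsilon SBB^\top+EE^\top\Big)^{-1},
\]
where it is zero.
\end{theorem}
\begin{proof}
Eq.~\ref{eq:sgfs} is Eq.~\ref{eq:OU} with preconditioner $\epsilon H$, Brownian motion $(W,V)$, and the block matrix $\big(B,\ \sqrt{S/\epsilon}\,E\big)$ in place of $B$. Theorem~\ref{thm:precond} gives $\epsilon H=\frac{2S}N(BB^\top+\frac S\epsilon EE^\top)^{-1}$.
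\end{proof}

\section{Conclusions}

The learning rate of Mandt, Hoffman, and Blei follows from two facts about the diffusion that models SGD. The rate acts on the stationary distribution by dilation, and the constancy of $\E|\theta|^2$ fixes the mean loss. The shape of the distribution plays no part, which explains why the Hessian is absent from the answer. Their full preconditioner is the one that leaves the posterior stationary. Like the original theorems, these statements concern the continuous-time model. For corrections due to finite steps, see \citet{liu2021}.

\appendix

\section{Homogeneous Losses}
\label{app:homog}

Beyond well-posedness, the proof of Theorem~\ref{thm:rate} used only that $\cL$ is homogeneous. Let $\cL$ be continuously differentiable and positive away from the origin, with $\cL(c\theta)=c^p\cL(\theta)$ for all $c>0$ and some $p>1$. Consider
\begin{equation}
\label{eq:nonlinear}
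d\theta=-\epsilon\nabla\cL(\theta)\,dt+\epsilon S^{-1/2}B\,dW.
\end{equation}
Here we take the conclusion of Lemma~\ref{lem:exist} as a hypothesis.

\begin{proposition}
Suppose that for each $\epsilon>0$, Eq.~\ref{eq:nonlinear} has exactly one stationary distribution $q_\epsilon$, with finite second moment and entropy. Then, with $\epsilon^*$ as in Eq.~\ref{eq:answers},
\[
\KL{q_{r\epsilon^*}}-\KL{q_{\epsilon^*}}=\frac Dp\,(r-1-\log r)\qquad\text{for all }r>0.
\]
\end{proposition}
\begin{proof}
Let $\theta(t)$ be stationary at rate $\epsilon^*$. By Euler's identity $\theta^\top\nabla\cL=p\cL$, the coefficient $4$ in Eq.~\ref{eq:virial} becomes $2p$, so $N\E\cL=D/p$. The process $c\,\theta(\tau t)$ solves Eq.~\ref{eq:nonlinear} with the drift multiplied by $c^{2-p}\tau$ and the noise by $c\sqrt\tau$. Both factors equal $r$ when $c=r^{1/p}$ and $\tau=r^{2-2/p}$. So $q_{r\epsilon^*}$ is $q_{\epsilon^*}$ dilated by $r^{1/p}$. This multiplies $\cL$ by $r$ and adds $\frac Dp\log r$ to the entropy. Now apply Eq.~\ref{eq:KL}.
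\end{proof}

\section{Diagonal Preconditioning}
\label{app:diag}

\citet{mandt2017} state that the best diagonal preconditioner is $H_{kk}=2S/(NC_{kk})$. To examine this claim we do need the covariance $\Sigma$ of $q_H$. By Lemma~\ref{lem:exist}, it is the only positive definite equilibrium of Eq.~\ref{eq:ode}. For centered Gaussians, Eq.~\ref{eq:KL} reads
\begin{equation}
\label{eq:gaussKL}
2\,\KL{q_H}=\Tr(NA\Sigma)-\log\det(NA\Sigma)-D.
\end{equation}

\parhead{A counterexample.}
For $x>0$, the following matrices make the right side of Eq.~\ref{eq:ode} vanish:
\[
A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad
C=\begin{pmatrix}1&\frac12\\ \frac12&1\end{pmatrix},\quad
H=\frac{2S}N\begin{pmatrix}1&0\\0&x\end{pmatrix},\quad
\Sigma=\frac1N\begin{pmatrix}1&\frac{x}{1+2x}\\ \frac{x}{1+2x}&\frac x2\end{pmatrix}.
\]
Put $u(x)=1-2x/(1+2x)^2>0$. Then $\det(\Sigma H^{-1})=u(x)/(8S^2)$, which is not constant, and
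\[
2\,\KL{q_H}=x-1-\log x-\log u(x).
\]
The claimed optimum is $x=1$. But $u(1)=7/9$ and $u'(1)=2/27$, so the derivative of the right side there is $-2/21$. A slightly larger $x$ is strictly better.

\parhead{A corrected statement.}
The diagonal rule is optimal against the worst Hessian. It is also optimal when the Hessian equals the noise covariance.

\begin{proposition}
Fix $C$. For every $H$, the maximum of $\KL{q_H}$ over positive definite $A$ is attained at $A=C$. Among diagonal $H$, this maximum is minimized only at $H_{kk}=2S/(NC_{kk})$.
\end{proposition}
\begin{proof}
We use the standard splitting of a Lyapunov solution into symmetric and antisymmetric parts \citep[see][]{godreche2019}. Put $P=\frac N{2S}C$. Multiplying the equilibrium condition of Eq.~\ref{eq:ode} by $H^{-1}$ on both sides shows that $NA\Sigma H^{-1}=P+K$ with $K$ antisymmetric. Since $\Tr(KH)=0$, Eq.~\ref{eq:gaussKL} becomes
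\[
2\,\KL{q_H}=\big[\Tr(PH)-\log\det(PH)-D\big]-\log\det\big(I+P^{-1/2}KP^{-1/2}\big).
\]
The nonzero eigenvalues of a real antisymmetric matrix come in pairs $\pm i\mu$. So the last determinant is a product of factors $1+\mu^2$ and is at least $1$; this is the inequality of \citet{ostrowski1951}. When $A=C$ we have $\Sigma=H/(2S)$ and $K=0$. The maximum of $2\,\KL{q_H}$ over $A$ is therefore the bracket. For diagonal $H$, the bracket is $\sum_k(P_{kk}H_{kk}-\log H_{kk})$ plus a constant, with unique minimizer $H_{kk}=1/P_{kk}$.
\end{proof}

\end{document}
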